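# Optimal Tensor-Train ranks for inverting a volume integral equation on the cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how far the Quantized Tensor Train (QTT) decomposition can compress the inverse of the second-kind Laplace volume integral operator on a cube in three dimensions. Let $A$ be its punctured trapezoidal discretization on $N=n^3$ points, with a positive coupling constant. Let $\varepsilon$ be a small spectral-norm tolerance with $\varepsilon\ge Cn^{-2}$, and put $L=\log(1/\varepsilon)$. We prove that the optimal QTT rank of $A^{-1}$ is $\Theta((L/\log L)^4)$, and that the optimal storage is $\Theta(L^9/\log^8L+\log N)$. The lower bounds hold for every ordering of the binary digits, and the Morton ordering attains them.

Rank $O((L/\log L)^2)$ suffices for $A$ itself. Inversion therefore at least squares the rank, up to a constant factor, although experiments have suggested that the two ranks are proportional. The cause is a corner of the domain, near which the inverse contains the tensor square of the Newton kernel. The lower bounds also hold for Helmholtz and Yukawa kernels with fixed parameters, provided $\|A^{-1}\|$ stays bounded.

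## 1. Introduction

We study the cost of representing the solution operator of

$$
\sigma(x)+\lambda\int_{[0,1]^3}\frac{\chi(|x-y|)}{4\pi|x-y|}\,\sigma(y)\,dy=f(x),\qquad x\in[0,1]^3. \tag{IE}
$$

Here $\lambda\neq0$, $\chi\in C^2([0,\infty))$ and $\chi(0)=1$, with complex values allowed. We call $\chi\equiv1$, $\lambda>0$ the *Laplace case*. Exponential $\chi$ gives the Helmholtz and Yukawa kernels.

Let $n$ be a power of two and $\Lambda=\{0,\dots,n-1\}^3$. The punctured trapezoidal rule gives a matrix of order $N=n^3$,

$$
A=I+K,\qquad K(i,j)=\kappa\,k(i-j),\qquad \kappa=\frac{\lambda}{4\pi n^2},\qquad i,j\in\Lambda, \tag{LS}
$$

where $k(z)=\chi(|z|/n)/|z|$ for $z\ne0$ and $k(0)=0$.

Corona, Rahimian and Zorin [1] built a direct solver that stores an approximation of $A^{-1}$ in QTT form, and the Laplace case is their first benchmark. They bound the QTT ranks of $A$, but give no estimate for those of $A^{-1}$, which govern the memory and running time of the solver. On the basis of experiments, they regard the two maximal ranks as proportional. We determine the rank of the inverse and show that this proportionality fails as the tolerance decreases.

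### 1.1. Contributions and outline

Throughout the paper,

$$
L=\log(1/\varepsilon),\qquad P=L/\log L .
$$

For $Cn^{-2}\le\varepsilon\le\varepsilon_0$, with errors measured in the spectral norm, we prove the following.

- **Lower bound (Theorem 3.3).** If $\|A^{-1}\|$ is bounded, every $\varepsilon$-approximation of $A^{-1}$, in any digit order, has at least $cL$ cores whose two ranks are both at least $cP^4$.
- **Matching construction (Theorem 4.5).** In the Laplace case, the Morton order achieves rank $O(P^4)$ and storage $O(LP^8+\log N)$.
- **Separation (Corollary 4.6).** In the Laplace case, the optimal rank of $A^{-1}$ is at least a constant times the square of the optimal rank of $A$.

Section 2 fixes notation. Sections 3 and 4 contain the lower and upper bounds. Two local approximation lemmas are proved in the appendices.

### 1.2. Scope and limitations

We consider uniform grids on the cube, with $\lambda$ and $\chi$ fixed. The results are asymptotic and do not predict the ranks at a given tolerance such as $10^{-6}$. The upper bound is an existence statement and says nothing about the convergence of inversion algorithms. The lower bound covers all permutations of the digit positions, but not arbitrary renumberings of the grid points or other tensor networks.

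The choice of norm matters. When $\|A^{-1}\|$ is bounded, $\|A^{-1}-I\|_F=O(1)$, while $\|I\|_F=\sqrt N$. At a fixed *relative Frobenius* tolerance, the identity therefore becomes an admissible inverse as $N$ grows. We use the spectral norm because it controls the error for every right-hand side.

### 1.3. Related work

**Ranks of inverses.** QTT rank bounds are known for the inverse of the one-dimensional discrete Laplacian [2], and for inverses of banded Toeplitz [3] and band circulant matrices [4]. Inverses of Kronecker sums are studied through their eigenvalues in [5, 6], and [6] includes lower bounds. Exact tensor ranks can grow drastically under inversion [7], but this does not bound approximate ranks from below. These results do not apply to (LS), which is dense and is not a Kronecker sum. We know of no earlier nontrivial lower bound for the approximate QTT ranks of its inverse.

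**Ranks of functions and convolutions.** The ranks of a multilevel Toeplitz matrix are controlled by those of its generating vector [8]. Polylogarithmic bounds for functions with point singularities are obtained from geometric meshes in [9, 10], and we use such meshes in Section 4.3. Lindsey [11] shows that ranks of analytic functions fall as the boxes become small relative to the region of analyticity. The same effect gives the denominator $\log L$ here.

**Techniques.** The diagonal differences in Section 3 are the displacement operators of Toeplitz theory [12], which were combined with tensor formats in [13]. Compressing an inverse through spaces of local solutions goes back to Bebendorf and Hackbusch [14]. Appendix A subtracts a Taylor polynomial from the fundamental solution, a device from unique continuation [15].

## 2. Background: Quantized Tensor-Train decomposition

### 2.1. Nomenclature

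We write $\|\cdot\|$ for the spectral norm, $\sigma_r$ for the $r$th largest singular value, and $e_1,e_2,e_3$ for the coordinate vectors. We put

$$
\langle z\rangle=1+|z|,\qquad \varphi(z)=1/|z|,\qquad \Phi=\varphi/4\pi .
$$

Constants depend only on $\lambda$, $\chi$ and, in Section 3, a bound for $\|A^{-1}\|$. The tolerance $\varepsilon$ is always small in terms of these data.

### 2.2. Tensor train decomposition

A matrix indexed by $\Lambda\times\Lambda$ is a tensor with $d=\log_2N$ modes of size four. Each mode carries one binary digit of one coordinate of the row index, together with the corresponding digit of the column index. A *digit order* is any ordering of these modes. The Morton order sorts them by place value, and then by coordinate.

Given an order, a QTT representation writes each entry as a product $G_1(b_1)\cdots G_d(b_d)$, where $b_k$ is the value of the $k$th mode and $G_k(b_k)$ has size $r_{k-1}\times r_k$, with $r_0=r_d=1$. Its *rank* is $\max r_k$, and its *storage* is $\sum 4r_{k-1}r_k$.

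The $k$th *unfolding* is the matrix that separates the first $k$ modes from the rest. Its rank is at most $r_k$. We also use the following converse.

**Theorem 2.1** ([16, Theorem 2.2]). *Suppose that, for each $k$, the $k$th unfolding of a tensor is within $\eta_k$ in Frobenius norm of a matrix of rank $r_k$. Then the tensor is within $(\sum\eta_k^2)^{1/2}$ in Frobenius norm of a tensor train with ranks at most $r_k$.*

## 3. Lower bounds for the QTT ranks of the inverse

In this section we assume $\|A^{-1}\|\le C_0$. We first extract the product $\varphi(i)\varphi(j)$ from $A^{-1}$ by operations that cannot increase ranks. We then bound the singular values of one factor from below.

### 3.1. The inverse near a corner

For a power of two $g$, define

$$
(\nabla_aY)(i,j)=Y(i+ge_a,j+ge_a)-Y(i,j),
$$

$$
(\mathcal LY)(i,j)=g^{-6}\sum_{u,v\in\{0,\dots,g-1\}^3}(\nabla_1\nabla_2\nabla_3Y)(i+u,j+v).
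$$

This is a signed sum of eight averages over blocks of size $g^3\times g^3$. Hence

$$
|(\mathcal LY)(i,j)|\le8g^{-3}\|Y\|. \tag{1}
$$

**Lemma 3.1.** *Let $\theta>0$ be sufficiently small, $g\le\theta^4n$ and $D=g/\theta$. For $i,j\in\Lambda$ with $D\le|i|,|j|\le2D$,*

$$
\frac{D^2}{\kappa^2g^3}\,(\mathcal LA^{-1})(i,j)=\varphi(i/D)\,\varphi(j/D)+O(\theta).
$$

*Proof.* Put $M=KA^{-1}=K-KA^{-1}K$. Then

$$
A^{-1}=I-K+K^2-KMK .
$$

The Toeplitz matrices $I$ and $K$ are annihilated by $\mathcal L$.

*The term $K^2$.* Shifting the summation index gives

$$
(\nabla_1\nabla_2\nabla_3K^2)(i,j)=\kappa^2\sum_{z\in\mathbb Z^3}k(i-z)\,k(z-j)\prod_{a=1}^3\big(\mathbf 1_{[-g,-1]}-\mathbf 1_{[n-g,n-1]}\big)(z_a).
$$

The sum runs over eight cubes of $g^3$ points, one at each corner. Recall that $g/D=\theta$ and $D/n\le\theta^3$. The cube at the origin contributes $\kappa^2g^3\varphi(i)\varphi(j)(1+O(\theta))$. The other seven contribute $O(|\kappa|^2g^3n^{-2})$. Both estimates persist when the arguments are shifted by $u$ and $v$.

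*The term $KMK$.* The rows and columns of $K$ have squared norm $O(|\kappa|^2n)$. The entries of $KA^{-1}K$ are therefore $O(|\kappa|^2n)=O(|\kappa|/n)$, and so

$$
|M(z,z')|\le C|\kappa|\langle z-z'\rangle^{-1}.
$$

For $1\le|z|\le Cn$ and $|\alpha|\le2$ we have $|\partial^\alpha k(z)|\le C|z|^{-1-|\alpha|}$. Write $\Delta_ak(z)=k(z+ge_a)-k(z)$. Use the derivative bounds for $|z|>4g$, and $|k(z)|\le C\langle z\rangle^{-1}$ elsewhere. This gives

$$
|\Delta_ak(z)|\le Cg\big(\langle z\rangle^{-2}+\langle z+ge_a\rangle^{-2}\big),\qquad
\sum_{|z|\le Cn}|\Delta_1\Delta_2k(z)|\le Cg^2\log\frac ng. \tag{2}
$$

Each $\nabla_a$ is a shifted difference in $i$ plus a difference in $j$. Thus $\nabla_1\nabla_2$, applied to

$$
(KMK)(i,j)=\kappa^2\sum_{z,z'\in\Lambda}k(i-z)\,M(z,z')\,k(z'-j),
$$

produces four terms.

In two of them, both differences fall on the same factor $k$. By Cauchy–Schwarz, the sum of $|M|$ against the other factor is $O(|\kappa|n)$. By (2), these terms are $O(|\kappa|^3ng^2\log(n/g))$.

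In the other two, one difference falls on each factor. By (2) and Young's convolution inequality, with norms taken over $|z|\le Cn$, these terms are at most

$$
C|\kappa|^3g^2\,\big\|\langle\cdot\rangle^{-2}\big\|_{5/4}^2\,\big\|\langle\cdot\rangle^{-1}\big\|_{5/2}\le C|\kappa|^3g^2\,n^{4/5}n^{1/5}.
$$

Applying $\nabla_3$ and averaging at most doubles these bounds. Since $g/n\le\theta^4$,

$$
|\mathcal L(KMK)(i,j)|\le C|\kappa|^2g\,\frac gn\log\frac ng\le C|\kappa|^2g\,\theta^3=C\theta\,\frac{|\kappa|^2g^3}{D^2}.\qquad\square
$$

### 3.2. Unfoldings of the Newton kernel

For a large integer $p$, put $q=30p$ and $w=8\lceil\log_2q\rceil$. Let $\nu$ be the power of two in $[p,2p)$.

**Lemma 3.2.** *Split the $3w$ vectors $2^{-l}e_a/\nu$, with $1\le l\le w$ and $1\le a\le3$, into two classes of at least $5w/4$ elements each. Let $U$ and $V$ be the sets of subset sums of the two classes, and let*

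$$
H=\big[\varphi(e_3+u+v)\big]_{u\in U,\,v\in V}.
$$

*Then $\sigma_{\lceil p^2/2\rceil}(H)\ge e^{-C_2p\log p}$, where $C_2$ is an absolute constant.*

*Proof.* *A moment matrix.* For $\alpha\in\{0,\dots,p-1\}^2$, let $\mathcal D_\alpha=(-\partial_1^2)^{\alpha_1}(-\partial_2^2)^{\alpha_2}$, and put $\Gamma_{\alpha\beta}=\mathcal D_\alpha\mathcal D_\beta\varphi(e_3)$. We use the Fourier representation

$$
\varphi(x_1,x_2,1)=\frac1{2\pi}\int_{\mathbb R^2}e^{\mathrm i(\xi_1x_1+\xi_2x_2)}\frac{e^{-|\xi|}}{|\xi|}\,d\xi .
$$

With $(a,b)=\alpha+\beta$, it gives

$$
\Gamma_{\alpha\beta}=\frac1{2\pi}\int_{\mathbb R^2}\xi_1^{2a}\xi_2^{2b}\frac{e^{-|\xi|}}{|\xi|}\,d\xi=(2a-1)!!\,(2b-1)!!\,(2a+2b-1)!! .
$$

So $\Gamma$ is the Gram matrix of $p^2$ independent monomials, and its entries are integers. Hence $\det\Gamma\ge1$. Also $\sigma_1(\Gamma)\le p^2(8p)!\le p^{9p}$. For $r=\lceil p^2/2\rceil$, the inequality $1\le\sigma_1^{r-1}\sigma_r^{p^2-r+1}$ gives

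$$
\sigma_r(\Gamma)\ge p^{-9p}. \tag{3}
$$

*Recovering $\Gamma$ from $H$.* A class has at most $w$ vectors in any one direction. It therefore has at least $w/8$ vectors in each of two directions. Consequently each of $U$ and $V$ contains a $q\times q$ product grid in a coordinate plane. The nodes lie in $[0,1/p]$ and are at least $2^{-w}/\nu\ge p^{-10}$ apart.

The two planes may differ. Since $\varphi$ is harmonic, we can rewrite $\mathcal D_\alpha$ using only derivatives along either plane. The resulting operators have order at most $4p$, and the moduli of their coefficients sum to at most $2^p$.

Regard $f(u,v)=\varphi(e_3+u+v)$ as a function of the four plane coordinates. It is holomorphic and bounded on the polydisc of radius $1/10$. Let $\tilde f$ be its tensor-product polynomial interpolant on the two grids. Hermite's remainder formula, applied in each variable, gives $|f-\tilde f|\le C(40/p)^q$ on the polydisc of radius $1/p$.

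Let $\tilde\Gamma_{\alpha\beta}$ be the value at the origin of the rewritten $\mathcal D_\alpha$ in $u$ and $\mathcal D_\beta$ in $v$, applied to $\tilde f$. By Cauchy's estimate,

$$
|\Gamma_{\alpha\beta}-\tilde\Gamma_{\alpha\beta}|\le C\,4^p(8p)!\,p^{8p}(40/p)^{30p}\le p^{-13p}.
$$

With (3), this gives $\sigma_r(\tilde\Gamma)\ge p^{-9p}/2$.

Finally, $\tilde\Gamma=E_1H'E_2^{\mathsf T}$, where $H'$ is a submatrix of $H$. The entries of $E_1$ and $E_2$ are the rewritten operators applied to Lagrange basis polynomials at the origin. These polynomials are bounded by $(2p^9)^{2q}$ on the polydisc of radius $1/p$. Cauchy's estimate gives $\|E_1\|,\|E_2\|\le e^{Cp\log p}$, and the lemma follows. $\square$

### 3.3. Arbitrary digit orders

**Theorem 3.3.** *Let $A$ be given by (LS), with $\|A^{-1}\|\le C_0$. There are $c,\varepsilon_0>0$, depending only on $\lambda,\chi,C_0$, with the following property. If $n^{-2}\le\varepsilon\le\varepsilon_0$ and $\|Y-A^{-1}\|\le\varepsilon$, then every QTT representation of $Y$, in any digit order, has at least $cL$ cores whose two ranks are both at least $cP^4$. In particular, its storage is at least a constant times $LP^8+\log N$.*

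*Proof.* Let $\theta$ be the power of two in $[\varepsilon^{1/40},2\varepsilon^{1/40})$. Take $p=\lfloor c_0P\rfloor$, with $c_0>0$ a small absolute constant. Since $p\log p\le c_0L$, we can choose $c_0$ so that

$$
2^{3w}\,\theta\,e^{2C_2p\log p}\longrightarrow0\qquad\text{as }\varepsilon\to0. \tag{4}
$$

Let $g$ be a power of two in $[\varepsilon^{1/5}n,\varepsilon^{1/10}n]$, and put $D=g/\theta$. Then $1\le g\le\theta^4n$, so Lemma 3.1 applies. By (1), replacing $A^{-1}$ by $Y$ changes the left side in that lemma by at most

$$
C\varepsilon\,(n/g)^4\theta^{-2}\le C\varepsilon^{1/5}\theta^{-2}\le C\theta .
$$

The conclusion of the lemma therefore holds for $Y$.

The *window* of $g$ is the set of $3w$ modes with place values $2^{-l}D/\nu$, $1\le l\le w$. These values lie strictly between $g$ and $D$. Restrict $\mathcal LY$ to those $i,j$ for which $i-De_3$ and $j-De_3$ have nonzero digits only in the window. The resulting tensor is obtained from $Y$ by contracting each mode outside the window with a fixed vector:

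- modes with place value below $g$ are averaged;
- in each mode with place value $g$, the digit pair $(0,0)$ is subtracted from the pair $(1,1)$;
- all other modes are fixed to one value.

Each operation acts on a single core, so none increases the rank across any cut of the train.

Consider a cut with at least $5w/4$ window modes on each side. By Lemma 3.1, the normalized unfolding of the restricted tensor is $H\otimes H+E$, where $H$ is as in Lemma 3.2. The matrix $E$ has $2^{6w}$ entries of size $O(\theta)$, so $\|E\|\le C2^{3w}\theta$. With $r=\lceil p^2/2\rceil$, Lemma 3.2 and (4) give

$$
\sigma_{r^2}(H\otimes H)\ge\sigma_r(H)^2>\|E\| .
$$

The rank at this cut is therefore at least $p^4/4$.

List the modes of the window in the order of the train. For those in positions $5w/4+1,\dots,7w/4$, both adjacent cuts are of the kind just considered. This gives $w/2$ cores with both ranks at least $p^4/4$.

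There are at least $cL$ admissible values of $g$. Taking every $w$th one gives at least $cL/w$ disjoint windows, and hence at least $cL/2$ such cores. The term $\log N$ in the storage bound counts all the cores. $\square$

**Remark 3.4.** The same bounds, with adjusted constants, apply to preconditioners with $\|I-AY\|\le\varepsilon$, because then $\|Y-A^{-1}\|\le C_0\varepsilon$. If $Y$ is stored as a product of QTT matrices in a common digit order, as proposed in [1], the product of their ranks must be at least $cP^4$.

## 4. QTT-compressed inverses of optimal rank

We now restrict to the Laplace case and the Morton order. We first show that, at each level of the tree, all blocks of the continuous inverse lie close to one space of dimension $O(P^4)$. We then pass to the matrix (LS).

### 4.1. Green's functions

Consider the level with $m^3$ boxes, and rescale so that the boxes have side one. The domain becomes $\Omega=[0,m]^3$, and the coupling constant becomes $\mu=\lambda/m^2$. Box $s$ is $s+Q$, where $Q=(0,1)^3$ and $s\in\{0,\dots,m-1\}^3$. Distances are measured in the maximum norm, but balls are Euclidean.

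For a product of intervals $W$, let $G_W$ be the Green's function of $-\Delta+\mu\mathbf 1_W$ on $\mathbb R^3$, and put $G=G_\Omega$. The function $G_W$ is symmetric, and is invariant under the translations that preserve $W$. Comparison with the constant potentials $\mu$ and $0$ gives

$$
e^{-\sqrt\mu|x-y|}\Phi(x-y)\le G_W(x,y)\le\Phi(x-y),\qquad\text{so that}\qquad |G-G_W|\le\frac{\sqrt\mu}{4\pi}. \tag{5}
$$

The *block* $(s,t)$ of a kernel $F$ is the function $F(s+x,t+y)$ in $L^2(Q\times Q)$. A *solution* is a continuous function satisfying $\Delta u=\mu\mathbf 1_Wu$ in the sense of distributions, with $W=\Omega$ unless stated otherwise.

Put $\delta_a(s)=\min(s_a,m-1-s_a)$. Let $\delta^{\mathrm v}(s)$ and $\delta^{\mathrm e}(s)$ be the largest and second largest of these three numbers. They are the distances from the box to the nearest vertex and the nearest edge of $\Omega$.

### 4.2. Spaces of local solutions

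The first lemma needs no regularity of the potential. It is proved in Appendix A.

**Lemma 4.1.** *Let $B$ be a ball of radius $\rho\ge8$. Let $\tau\ge2$ be an integer with $\tau\mu\rho^2\le c_1$, where $c_1>0$ is an absolute constant. There is a space of dimension at most $\tau^2$ that approximates every solution with $|u|\le1$ in $B$ to within $C\tau^2(2/\rho)^\tau$, uniformly on the concentric unit ball. In coordinates centered at $B$, this space depends only on $\mu,\rho,\tau$ and $\mathbf 1_\Omega|_B$.*

The second lemma gives a fixed basis that remains valid up to a flat face. It is proved in Appendix B. For $\alpha\in\mathbb N_0^2\times\{0,1\}$, let

$$
\psi_\alpha(z)=\sum_{j\ge0}\frac{z_3^{2j+\alpha_3}}{(2j+\alpha_3)!}\,(\mu-\partial_1^2-\partial_2^2)^j\,z_1^{\alpha_1}z_2^{\alpha_2}.
$$

**Lemma 4.2.** *There is $C_1\ge1$ with the following property. Let $y^\circ\in\operatorname{int}W$ and $0<\rho_2\le\rho_1\le m$. Suppose that, for $a=1,2$, the function $\mathbf 1_W$ is independent of $y_a$ within distance $\rho_a$ of $y^\circ$. Let $u$ be a solution for $W$, with $|u|\le1$, within distance $\rho_1$ of $y^\circ$.*

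*Let $0\le r_2\le r_1$ and $C_1r_a\le\rho_a/2$. If $|z_1|\le r_1$, $|z_2|,|z_3|\le r_2$ and $y^\circ+z\in\operatorname{int}W$, then*

$$
u(y^\circ+z)=\sum_\alpha\frac{\partial^\alpha u(y^\circ)}{\alpha!}\,\psi_\alpha(z),
$$

*and the term with index $\alpha$ has modulus at most $C(C_1r_1/\rho_1)^{\alpha_1}(C_1r_2/\rho_2)^{\alpha_2}$.*

We will use two thresholds,

$$
R=L^{1/8},\qquad T=e^R .
$$

We say that a space $S$ of functions on $Q$ *serves box $s$ at distance $\rho$* if the following holds. Whenever $u$ is a solution with $|u|\le1$ within distance $\rho$ of the box, $u(s+\cdot)$ is uniformly within $\varepsilon^3$ of an element of $S$.

**Lemma 4.3.** *If $m\ge L^{3/5}$, there are spaces $S_0,S_1,S_2$ such that:*

1. *$S_0$ has dimension $O(L^2)$ and serves every box at distance $8$.*
2. *$S_1$ has dimension $O(L^2/R)$ and serves every box with $\delta^{\mathrm v}\ge T$ at distance $T/10$.*
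3. *$S_2$ has dimension $O(P^2)$ and serves every box with $\delta^{\mathrm e}\ge R$ at distance $R/10$.*

*Proof.* Center all expansions at the center of the box, and order the axes so that $\delta_1\ge\delta_2\ge\delta_3$. In each part we obtain $O(1)$ spaces and take their sum.

(1) Apply Lemma 4.1 with $\rho=8$ and $\tau=\lceil CL\rceil$. Its hypothesis holds because $\tau\mu=O(L^{-1/5})$. Only $O(1)$ different potentials occur on the ball.

(2) We may assume $T\le m$. If $\delta^{\mathrm e}\ge C_1$, apply Lemma 4.2 with $\rho_1=T/10$, $\rho_2=C_1$ and $r_1=r_2=1/2$. It suffices to keep the $\psi_\alpha$ with $\alpha_1\le CL/R$ and $\alpha_2\le CL$.

If $\delta^{\mathrm e}<C_1$, apply Lemma 4.1 with $\rho=\sqrt T$ and $\tau=\lceil CL/R\rceil$. Here $\tau\mu\rho^2\le\lambda\tau/T\to0$. The potential on the ball is determined by the direction of the nearest edge and the two transverse coordinates of $s$. There are $O(1)$ possibilities.

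(3) Apply Lemma 4.2 with $\rho_1=\rho_2=R/10$ and $r_1=r_2=1/2$. Keep $\alpha_1,\alpha_2\le CL/\log R=O(P)$. $\square$

### 4.3. A common basis for the blocks at one level

**Proposition 4.4.** *For every $m$, there is a subspace of $L^2(Q\times Q)$ of dimension $O(P^4)$ that lies within $O(\varepsilon^3)$ of every block of $G$. The constants do not depend on $m$.*

*Proof.* If $m<L^{3/5}$, there are fewer than $L^{18/5}=O(P^4)$ blocks, and we take their span. Assume $m\ge L^{3/5}$.

We use two observations. First, suppose that all sections of a function on $Q\times Q$ are within $\zeta$ of $S$ in the first variable, and within $\zeta$ of $S'$ in the second. Then the function is within $2\zeta$ of $S\otimes S'$ in $L^2$. This follows from the identity $I-\Pi\otimes\Pi'=(I-\Pi)\otimes I+\Pi\otimes(I-\Pi')$ for the orthogonal projections.

Second, for a pair $(s,t)$ and $\rho\ge100$, define the *regular part at radius $\rho$* by

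$$
F=\begin{cases}G,&|s-t|_\infty>\rho/4,\\ G-G_W,&|s-t|_\infty\le\rho/4.\end{cases}
$$

Here $W$ is obtained from $\Omega$ by replacing its $a$th factor by $\mathbb R$ whenever $\delta_a(s)\ge\rho$. For arguments within $\rho/10$ of boxes $s$ and $t$ respectively, $F$ is bounded by $C$ and is a solution in each variable. In the first case this holds because the two neighborhoods are more than one unit apart. In the second, $\mathbf 1_W=\mathbf 1_\Omega$ on both neighborhoods, the point sources cancel, and (5) applies.

*Case 1: $\delta^{\mathrm e}(s),\delta^{\mathrm e}(t)\ge R$.* Take $\rho=R$. The block of $F$ is within $O(\varepsilon^3)$ of $S_2\otimes S_2$, which has dimension $O(P^4)$. If $G_W$ was subtracted, its block is determined by $t-s$ and by the position of $s$ in the at most one direction with $\delta_a(s)<R$. There are $O(R^4)$ such blocks, and we include them all.

In the remaining cases, we may transpose and permute the axes, at the cost of a constant factor in dimension. We may thus assume

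$$
\delta_2(s),\delta_3(s)<R,\qquad\delta_1(s)=\delta^{\mathrm v}(s).
$$

There are $O(R^2)$ choices of $(s_2,s_3)$. Let $v=\max(\delta^{\mathrm v}(s),\delta^{\mathrm v}(t))$. We include the $O(R^6)$ blocks with $v<2R$ individually. Let $W_*=\mathbb R\times[0,m]^2$.

*Case 2: $v\ge2T$.* Take $\rho=T$. The block of $F$ is within $O(\varepsilon^3)$ of $S_1\otimes S_0+S_0\otimes S_1$, which has dimension $O(L^4/R)$. If $G_W$ was subtracted, then $\delta_1(s)\ge v-T/4\ge T$, so $W=W_*$. These blocks are treated in Case 4.

*Case 3: $2R\le v<2T$.* Here we expand in the positions of the boxes. Put $\eta=1/(40C_1)$. Divide the nonnegative integers into classes, namely $\{0\}$ and the intervals $[(1+\eta)^j,(1+\eta)^{j+1})$. Two members of one class differ by at most $\eta$ times either of them. The integers up to $2T$ occupy $O(R)$ classes.

Group the pairs by $(s_2,s_3)$ and, for each of $s_1,t_1,t_2,t_3$, by the nearer endpoint of $[0,m]$ and the class of the corresponding $\delta_a$. There are $O(R^6)$ groups.

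Fix a member $(s^\circ,t^\circ)$ of a group, with value $v^\circ$. Let $F$ be its regular part at radius $\rho=v^\circ/2$, and use this $F$ for the whole group. Every member has the form $(s^\circ+he_1,t^\circ+z)$, with

$$
|h|\le\eta\,\delta_1(s^\circ),\qquad|z_a|\le\eta\,\delta_a(t^\circ).
$$

Fix $x,y\in Q$. In the applications of Lemma 4.2 below, whenever $r_a=0$ we take $\rho_a$ to be a sufficiently small positive number.

Apply the lemma in the first variable at $s^\circ+x$, with $\rho_1=\delta_1(s^\circ)/20$, $r_1=\eta\delta_1(s^\circ)$ and $r_2=0$. This gives a Taylor series in $h$. Its $l$th term is bounded by $C2^{-l}$ when the second variable is within $\rho/10$ of box $t^\circ$. That term is a solution in the second variable, being a bounded limit of difference quotients of solutions.

Apply the lemma to each term at $t^\circ+y$. For this step, order the axes by decreasing $\delta_a(t^\circ)$, and take $\rho_a=\delta_a(t^\circ)/20$ and $r_a=\eta\delta_a(t^\circ)$. We obtain

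$$
F(s+x,t+y)=\sum_{l,\alpha}\frac{h^l\,\psi_\alpha(z)}{l!\,\alpha!}\;\partial_{x_1}^l\partial_y^\alpha F(s^\circ+x,t^\circ+y).
$$

The terms are bounded by $C2^{-l-\alpha_1-\alpha_2}$, uniformly in $x$ and $y$. The derivatives on the right do not depend on the member of the group. Truncating at $l,\alpha_1,\alpha_2\le CL$ gives a space of dimension $O(L^3)$ for each group, and $O(R^6L^3)$ in total.

If $G_W$ was subtracted, then $\delta_1(s^\circ)\ge v^\circ-\rho/4\ge\rho\ge R$, so again $W=W_*$. Every member of the group then satisfies $|s-t|_\infty\le T/4+4\eta T\le T$.

*Case 4: blocks of $G_{W_*}$ with $\delta_2(s),\delta_3(s)<R$ and $|s-t|_\infty\le T$.* By translation invariance we may take $s_1=0$. We include the $O(R^5)$ blocks with $|s-t|_\infty\le R$ individually. Group the others by $(s_2,s_3)$, by the sign of $t_1$ and the class of $|t_1|$, and by $t_2,t_3$ as in Case 3. There are $O(R^5)$ groups.

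Fix a member $(s,t^\circ)$ of a group. Put $b=|s-t^\circ|_\infty$ and $b'=\max(\delta_2(t^\circ),\delta_3(t^\circ))$, so that $b'\le R+b\le2b$. Let the second axis be one that attains $b'$. The function $G_{W_*}(s+x,\cdot)$ is a bounded solution for $W_*$ within $b/10$ of box $t^\circ$. Apply Lemma 4.2 at $t^\circ+y$, with

$$
\rho_1=b/10,\qquad\rho_2=b'/20,\qquad r_1=2\eta b,\qquad r_2=\eta b'.
$$

All blocks of the group lie within $O(\varepsilon^3)$ of the span of $O(L^2)$ derivatives $\partial_y^\alpha G_{W_*}(s+x,t^\circ+y)$.

The sum of all these spaces has dimension

$$
O(P^4+L^4/R+R^6L^3)=O(P^4+L^{31/8})=O(P^4).\qquad\square
$$

### 4.4. The discrete inverse

**Theorem 4.5.** *In the Laplace case, there are $C,\varepsilon_0>0$, depending only on $\lambda$, with the following property. If $Cn^{-2}\le\varepsilon\le\varepsilon_0$, then $\|A^{-1}\|\le2$, and there is a matrix $Y$ with $\|Y-A^{-1}\|\le\varepsilon$ that has a Morton-ordered QTT representation of rank at most $CP^4$ and storage at most $C(LP^8+\log N)$.*

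*Proof.* Return to the unit cube. Let $\mathcal K\ge0$ be the operator on $L^2([0,1]^3)$ with kernel $\lambda\Phi(x-y)$. By the resolvent identity,

$$
(I+\mathcal K)^{-1}=I-\lambda\mathcal G,
$$

where $\mathcal G$ has the kernel $mG(mx,my)$, which does not depend on $m$.

Let $\Pi_n$ be the orthogonal projection onto functions that are constant on each grid cell. We identify its range isometrically with $\mathbb R^N$. Both $\mathcal K$ and $\lambda\mathcal G=\mathcal K(I+\mathcal K)^{-1}$ map $L^2$ boundedly into $H^1$. Poincaré's inequality gives

$$
\|(I-\Pi_n)\mathcal K\|+\|(I-\Pi_n)\mathcal G\|\le C/n. \tag{6}
$$

*Discretization.* The $(i,j)$ entry of $\Pi_n\mathcal K\Pi_n$ is $\kappa$ times the mean of $\varphi(i-j+x-y)$ over $x,y\in Q$. For $|i-j|\ge4$, expand in $x-y$. The terms of orders one and three have mean zero by symmetry. The term of order two has mean zero because $\varphi$ is harmonic. For all $i,j$, the entry thus differs from $K(i,j)$ by $O(\kappa\langle i-j\rangle^{-5})$. Summing over rows and columns gives

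$$
\|K-\Pi_n\mathcal K\Pi_n\|\le Cn^{-2}. \tag{7}
$$

The matrix $\Pi_n(I+\mathcal K)^{-1}\Pi_n$ has norm at most one, and is the inverse of a Schur complement of $I+\mathcal K$. By (6), that complement differs from $I+\Pi_n\mathcal K\Pi_n$ by $O(n^{-2})$. Together with (7), this gives $\|A^{-1}\|\le2$ and

$$
\|A^{-1}-(I-\lambda\Pi_n\mathcal G\Pi_n)\|\le Cn^{-2}.
$$

This is at most $\varepsilon/3$ if the constant in the theorem is large enough.

*Compression.* By (6), there is a power of two $n_0\le\min(n,C/\varepsilon)$ such that replacing $\Pi_n\mathcal G\Pi_n$ by $\Pi_{n_0}\mathcal G\Pi_{n_0}$ adds at most $\varepsilon/3$ to the error. Let $Z$ be the matrix of the latter operator on the coarse grid. On the fine grid it is $Z\otimes J$, where the averaging projection $J$ has QTT rank one. The tensor $Z$ has $O(L)$ modes.

Consider the cut of $Z$ at the level with $m^3$ boxes. The vectors of this unfolding indexed by $(s,t)$ are the images of the blocks of $G$ under one orthogonal projection, multiplied by $m^{-2}$. There are $m^6$ of them. By Proposition 4.4, the unfolding is within $Cm\varepsilon^3\le C\varepsilon^2$, in Frobenius norm, of a matrix of rank $O(P^4)$.

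Any other cut is reached by moving at most two modes, which multiplies the rank by at most $16$. Theorem 2.1 now gives a train $\tilde Z$ of rank $O(P^4)$ with

$$
\lambda\|Z-\tilde Z\|_F\le C\sqrt L\,\varepsilon^2\le\varepsilon/3 .
$$

Take $Y=I-\lambda\tilde Z\otimes J$. It has $O(L)$ cores with ranks $O(P^4)$, and all its other ranks are at most two. $\square$

Write $r_\varepsilon(X)$ for the least QTT rank, over all digit orders, of a matrix within $\varepsilon$ of $X$ in the spectral norm.

**Corollary 4.6.** *In the Laplace case, for $Cn^{-2}\le\varepsilon\le\varepsilon_0$,*

$$
cP^4\le r_\varepsilon(A^{-1})\le CP^4\qquad\text{and}\qquad r_\varepsilon(A)\le CP^2 .
$$

*In particular, $r_\varepsilon(A^{-1})\ge c\,r_\varepsilon(A)^2$, and the ratio $r_\varepsilon(A^{-1})/r_\varepsilon(A)$ is at least $cP^2$.*

*Proof.* The first claim combines Theorems 3.3 and 4.5.

For the second, consider the blocks $\Phi(s-t+x-y)$. There are $O(R^3)$ distinct blocks with $|s-t|_\infty\le R$. By the Legendre expansion, each of the others is within $\varepsilon^3$ of a harmonic polynomial in $x-y$ of degree $O(L/\log R)$. These polynomials form a space of dimension $O(P^2)$. Now use (7) and the compression step above, with $\mathcal K$ in place of $-\lambda\mathcal G$. $\square$

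## 5. Conclusions

For the Laplace volume equation on the cube, the QTT rank of the inverse stays bounded as $N$ grows at a fixed small tolerance, as the experiments in [1] indicate. For $\varepsilon\ge Cn^{-2}$, its dependence on the tolerance has exact order $(L/\log L)^4$. No inversion algorithm or reordering of the digits can reduce this to the order of the forward rank. If the tolerance is a sufficiently large fixed multiple of $n^{-2}$, the optimal storage has order $\log^9N/(\log\log N)^8$.

One question left open concerns factored inverses. Remark 3.4 does not exclude a product of two QTT matrices of rank $O(P^2)$ each. Such a product would need far less memory than any single train.

## Appendix A. Proof of Lemma 4.1

Center $B$ at the origin. The function

$$
h(x)=u(x)+\mu\int_B\Phi(x-y)\,\mathbf 1_\Omega(y)\,u(y)\,dy
$$

is harmonic in $B$ and bounded by $2$. Its homogeneous Taylor term of degree $j$ is therefore bounded by $2(2j+1)(|x|/\rho)^j$.

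Let $f$ be the remainder of $h$ after the terms of degree below $\tau$, and put $\omega(x)=\max(1,|x|)^\tau$. For $|x|\le\rho/2$, sum the tail of the series. For $|x|>\rho/2$, use $|f|\le2+2\tau^2$. In both cases,

$$
|f(x)|\le C\tau^2(2/\rho)^\tau\,\omega(x).
$$

With $P_j$ the Legendre polynomials and $\gamma$ the angle between $x$ and $y$, define

$$
\Phi_\tau(x,y)=\Phi(x-y)-\frac{\mathbf 1_{|y|>1}}{4\pi}\sum_{j<\tau}\frac{|x|^j}{|y|^{j+1}}P_j(\cos\gamma).
$$

We claim that

$$
|\Phi_\tau(x,y)|\le C\tau\,\frac{\omega(x)}{\omega(y)}\Big(\frac1{|x-y|}+\frac1{|y|}\Big).
$$

This is immediate for $|y|\le1$. For $|y|>1$, put $\beta=|x|/|y|$, so that $\beta^\tau\le\omega(x)/\omega(y)$. If $\beta\le1-1/\tau$, the tail of the Legendre series is at most $\tau\beta^\tau/|y|$. Otherwise $\beta^j\le4\beta^\tau$ for $0\le j\le\tau$, and we bound each term in the definition separately. This proves the claim.

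Let $\mathcal Tu(x)=\mu\int_B\Phi_\tau(x,y)\mathbf 1_\Omega(y)u(y)\,dy$. In the norm $\sup_B|u|/\omega$, this operator has norm at most $C\tau\mu\rho^2\le1/2$, provided $c_1$ is small.

The subtracted terms are harmonic polynomials in $x$. Hence $(I+\mathcal T)u-f$ belongs to the space $\mathcal H$ of harmonic polynomials of degree below $\tau$, which has dimension $\tau^2$. It follows that $u$ is within $C\tau^2(2/\rho)^\tau$ of $(I+\mathcal T)^{-1}\mathcal H$ in the weighted norm. On the unit ball, $\omega=1$. $\square$

## Appendix B. Proof of Lemma 4.2

Solutions are of class $C^1$. On a cube of half-side $r\le m$, the interior gradient estimate for Poisson's equation [17, Section 3.4] bounds $|\nabla u|$ at the center by

$$
C\big(r^{-1}\sup|u|+r\sup|\Delta u|\big)\le Cr^{-1}\sup|u| ,
$$

since $\mu r^2\le\lambda$. Where $\mathbf 1_W$ is independent of $y_a$, the derivative $\partial_au$ is again a solution.

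Apply the estimate $\alpha_1$ times on nested cubes. This gives $|\partial_1^{\alpha_1}u|\le(C\alpha_1/\rho_1)^{\alpha_1}$ within distance $\rho_1/2$ of $y^\circ$. Starting from the cube of half-side $\rho_2/2$, apply it $\alpha_2$ more times in the second direction, and then at most once in the third. For a suitable $C_1$, we obtain

$$
\frac{|\partial^\alpha u(y^\circ)|}{\alpha!}\le\Big(\frac{C_1}{2\rho_1}\Big)^{\alpha_1}\Big(\frac{C_1}{2\rho_2}\Big)^{\alpha_2+\alpha_3}.
$$

The coefficients of $(\mu-\partial_1^2-\partial_2^2)^j$ are dominated by those of $(\sqrt\mu+\partial_1+\partial_2)^{2j}$. For complex $z$, Taylor's formula therefore gives

$$
|\psi_\alpha(z)|\le|z_3|^{\alpha_3}e^{\sqrt\mu|z_3|}\,(|z_1|+|z_3|)^{\alpha_1}(|z_2|+|z_3|)^{\alpha_2}.
$$

These two estimates give the stated bound on the terms. They also show that the series defines a holomorphic function on the polydisc with radii $\frac{3}{4C_1}(\rho_1,\rho_2,\rho_2)$.

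Each $\psi_\alpha$ satisfies $\Delta\psi_\alpha=\mu\psi_\alpha$, and so does the sum. The same equation holds for $u$ in $\operatorname{int}W$, where $u$ is real analytic. By construction, the sum and $u(y^\circ+\cdot)$ have the same Taylor coefficients of degrees zero and one in $z_3$. The equation determines all the others. The two functions therefore agree near $z=0$. By analyticity, they agree on the convex set of real points $z$ of the polydisc with $y^\circ+z\in\operatorname{int}W$. $\square$
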